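# Ball Capacity: How Much Ball Correlation a Banach Space Can Retain

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ball Correlation is often used to relate a complex random object to a low-dimensional variable. We ask how large it can be in that situation. The Ball Capacity of a Banach space is defined as the squared unweighted Ball Correlation that summaries in the space can approach for every random object without tied distances. Summaries may be randomized and discontinuous. We prove three properties: (i) the capacity is zero if the balls of the space have finite Vapnik–Chervonenkis dimension, and is at least $10^{-4}$ otherwise; (ii) it is one if and only if the space is infinite-dimensional; (iii) its supremum over all $k$-dimensional norms falls short of one by between $2^{-k}/4$ and $24\cdot 2^{-k}$. Thus every finite-dimensional Euclidean space has capacity zero, while one norm on $\mathbb R^{12}$ has capacity above $0.99$. For the uniform law on the unit sphere of $\mathbb R^d$, the best squared Ball Correlation with a tie-free Euclidean summary of dimension $k\le d$ is of order $k/d$. As an application, $\log_2(1/\varepsilon)+O(1)$ is the least dimension of a normed space in which every finite metric space can be represented with at most a fraction $\varepsilon$ of its strict triplet comparisons lost.

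**KEYWORDS:** Ball correlation; Dimension reduction; Equilateral set; Ordinal embedding; VC dimension.

## 1. Introduction

Shapes, curves and other complex objects are usually related to a few numerical variables. Pan et al. (2020) introduced Ball Covariance and Ball Correlation for such problems. Their measure averages the dependence measure of Hoeffding (1948) over distances from a random center, and a weighted version recovers the statistic of Heller, Heller, and Gorfine (2013). It has since been used to rank scalar predictors (Pan et al. 2019) and as an objective for dimension reduction (Zhang and Chen 2019).

These uses depend on the size of the coefficient, whereas its theory is mostly about when it vanishes. Two features make the question of size unusual. The variables may lie in different Banach spaces, and only the order of the distances matters. This suggests a question that does not appear to have been studied: *how much Ball Correlation with an arbitrary random object can be retained by a summary in a given Banach space?*

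One might expect that no finite-dimensional space can guarantee anything. We show that this is true for Euclidean spaces and for all norms in dimensions one and two, but false for a typical norm in each higher dimension. We characterize the spaces with no guarantee and those with a perfect guarantee. We also determine the smallest possible loss in every dimension up to an absolute constant factor. Throughout, the coefficient is unweighted and the object has no tied distances.

The closest earlier work is on ordinal embedding. Preserving the order of the distances among $n$ points can require Euclidean dimension linear in $n$ (Bilu and Linial 2005), even if only distances from a common point are compared (Chatziafratis and Indyk 2023). Arvanitakis, Chatziafratis, and Luo (2026) constructed comparisons, realizable in dimension $D$, of which little more than half can be satisfied in a Euclidean space whose dimension is a small multiple of $D$. For general norms, Snoeck, Bergam, and Verma (2025) showed that preserving all neighborhoods forces the dimension to grow with $n$. We find that with a suitable norm and an error fraction $\varepsilon$, the dependence on $n$ disappears, and we obtain the optimal dimension up to an additive constant.

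Our construction combines known geometric ideas. Naszódi and Taschuk (2010) used sums of points on two parabolas to build a convex body in $\mathbb R^3$ whose translates have infinite Vapnik–Chervonenkis (VC) dimension. Replacing points by arcs is familiar from Lenz-type configurations and antipodal families (Swanepoel and Valtr 2010; Pach and Swanepoel 2015; Swanepoel 2018). We apply these ideas to the acute sets of Gerencsér and Harangi (2019). The converse bounds rest on a uniform covariance inequality on the sphere.

Section 2 defines Ball Capacity and states its properties. Section 3 gives dimension reduction rates for spherical data and finite datasets. Examples follow in Section 4 and closing remarks in Section 5. All proofs are in the appendix.

## 2. Ball Capacity

### 2.1. Definition

Let $X$ take values in a separable metric space $(\mathscr X,\rho)$. Let $Y$ be a separably valued random element of a nonzero real Banach space $(\mathscr Y,\|\cdot\|)$. Let $W_i=(X_i,Y_i)$, $i\ge1$, be copies of $(X,Y)$, independent of it and of each other. Write $P_{12}$ and $E_{12}$ for probability and expectation given $W_1,W_2$. Put

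$$A=\{\rho(X_1,X)\le\rho(X_1,X_2)\},\qquad B=\{\|Y-Y_1\|\le\|Y_2-Y_1\|\},$$

$$\Delta=P_{12}(A\cap B)-P_{12}(A)P_{12}(B),\quad v_X=P_{12}(A)P_{12}(A^c),\quad v_Y=P_{12}(B)P_{12}(B^c).$$

With constant weights, the coefficients of Pan et al. (2020) are

$$\mathbf{BCov}^2(X,Y)=E\Delta^2,\qquad \mathbf{BCor}^2(X,Y)=\frac{E\Delta^2}{\sqrt{Ev_X^2\,Ev_Y^2}},$$

where the ratio is zero if its denominator vanishes.

Call $X$ *tie-free* if $P\{\rho(X_1,X_2)=\rho(X_1,X_3)\}=0$. Random vectors with a density and nonconstant Gaussian elements of Hilbert spaces are examples. For such $X$, the variable $P_{12}(A)$ is uniform on $[0,1]$ given $W_1$, so $E(v_X^2\mid W_1)=1/30$. Since $|\Delta|\le\min(v_X,v_Y)\le1/4$, it follows that

$$\mathbf{BCor}^2(X,Y)\le\sqrt{30\,\mathbf{BCov}^2(X,Y)}\le\sqrt{30\,Ev_Y^2}.\tag{1}$$

If $Y$ is also tie-free, then $\mathbf{BCor}^2(X,Y)=30\,\mathbf{BCov}^2(X,Y)$.

**Definition 2.1.1.** A *summary* of $X$ in $\mathscr Y$ is any $Y$ as above that is jointly distributed with $X$. The *Ball Capacity* of $\mathscr Y$ is

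$$\mathbf{BCap}(\mathscr Y)=\inf_X\,\sup_Y\,\mathbf{BCor}^2(X,Y).$$

The infimum is over tie-free random objects in separable metric spaces, and the supremum is over their summaries in $\mathscr Y$.

**Remark 2.1.1.** The lower bounds in this section use only tie-free summaries. The upper bounds allow all summaries and use only uniform laws on Euclidean spheres. The results are therefore unchanged if $Y$ must be tie-free, or if $X$ must lie in a Hilbert space.

### 2.2. Capacity Zero and Capacity One

Let $V(\mathscr Y)$ be the VC dimension of the closed balls of $\mathscr Y$. This is the supremum of the sizes of finite sets that are shattered, meaning that each subset is cut out by a ball.

**Theorem 2.2.1 (Extreme values).**

(a) If $V(\mathscr Y)<\infty$, then $\mathbf{BCap}(\mathscr Y)=0$. If $V(\mathscr Y)=\infty$, then $\mathbf{BCap}(\mathscr Y)\ge10^{-4}$.

(b) $\mathbf{BCap}(\mathscr Y)=1$ if and only if $\mathscr Y$ is infinite-dimensional.

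**Remark 2.2.1.** Euclidean $\mathbb R^k$ has $V=k+1$ (Dudley 1979), and every normed plane has $V\le3$ (Naszódi and Taschuk 2010, Theorem 3). The balls of a polyhedral norm are intersections of a fixed number of half-spaces, so $V$ is again finite. All these spaces have capacity zero.

### 2.3. Finite-Dimensional Spaces

Let $e(\mathscr Y)$ be the largest size of a set in $\mathscr Y$ whose pairwise distances are all equal. Petty (1971) proved that $e(\mathscr Y)\le2^k$ when $\dim\mathscr Y=k$. Let $\beta_k$ be the supremum of the Ball Capacity over $k$-dimensional spaces.

**Theorem 2.3.1 (Optimal loss).**

(a) Every finite-dimensional space satisfies
$$\mathbf{BCap}(\mathscr Y)\le\Big(1-\frac1{2e(\mathscr Y)}\Big)^{1/2}.$$

(b) For each $k\ge3$, some norm on $\mathbb R^k$ has capacity at least $(1-1/m)^3$, where $m=2^{k-3}+1$.

Consequently, for all $k\ge1$,
$$\tfrac14\,2^{-k}\le1-\beta_k\le24\cdot2^{-k}.$$

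The norm in (b) does not depend on the object. The summary sends each observation to one of $m$ small clusters at random. Distances between different clusters are almost equal, and their small differences reproduce the order of the original distances. Only comparisons involving two points of one cluster are lost. Part (a) shows that no other method does better in order of magnitude.

Positive capacity is also typical. Give the norms on $\mathbb R^k$ the topology of uniform convergence on compact sets.

**Theorem 2.3.2 (Instability in the norm).** Let $k\ge3$.

(a) The norms on $\mathbb R^k$ with capacity at least $1/8$ contain a dense $G_\delta$ set.

(b) Every neighborhood of the Euclidean norm contains a norm with
$$\frac1{4(k+1)}\le1-\mathbf{BCap}(\mathscr Y)\le\frac3{k-1}.$$

## 3. Dimension Reduction

### 3.1. Spherical Data

When the capacity is zero, the attainable correlation can decay with the dimension of the object. The next theorem gives the rate for spheres. Here and below, $c$ and $C$ are positive absolute constants whose values may change.

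**Theorem 3.1.1.** Let $X$ be uniform on the unit sphere $S^{d-1}\subset\mathbb R^d$, $d\ge3$, with the chordal or geodesic distance.

(a) Every summary in $\mathscr Y$ satisfies $\mathbf{BCov}^2(X,Y)\le C\,V(\mathscr Y)/d$.

(b) For $1\le k\le d$, the supremum over tie-free summaries in Euclidean $\mathbb R^k$ satisfies
$$c\,\frac kd\le\sup_Y\mathbf{BCor}^2(X,Y)\le C\,\frac kd.$$

The lower bound comes from a normalized coordinate projection with some added randomness. No other tie-free Euclidean summary improves on it by more than a constant factor.

### 3.2. Finite Datasets

A *comparison* in a finite metric space $\{x_1,\dots,x_n\}$ is a triple $(i,j,l)$ of distinct indices with $\rho(x_i,x_j)<\rho(x_i,x_l)$. Points $y_1,\dots,y_n\in\mathscr Y$ *preserve* it if $\|y_i-y_j\|<\|y_i-y_l\|$. Call $\mathscr Y$ *$\varepsilon$-accurate* if, for every finite metric space, some points in $\mathscr Y$ preserve at least a fraction $1-\varepsilon$ of the comparisons.

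**Theorem 3.2.1.** Let $0<\varepsilon<1$. Every $\varepsilon$-accurate space has capacity at least $1-23\varepsilon$. The least dimension $k(\varepsilon)$ of such a space satisfies
$$\log_2(1/\varepsilon)-7\le k(\varepsilon)\le\log_2(1/\varepsilon)+4.$$

## 4. Examples

- **Example 4.1.** Suppose that a response is uniform on $S^{d-1}$ and is screened against continuous scalar covariates. By Theorem 3.1.1, every covariate has $\mathbf{BCor}^2\le C/d$, even if it is a function of the response. A small population value is then unavoidable.
- **Example 4.2.** The maximum norm on $\mathbb R^k$ has $e(\mathscr Y)=2^k$, but it is polyhedral and has capacity zero. Large equilateral sets are necessary for capacity near one, but they are not sufficient.
- **Example 4.3.** Table 1 evaluates Theorem 2.3.1. A single norm on $\mathbb R^{12}$ admits summaries with $\mathbf{BCor}^2>0.99$ for Brownian motion in $L^2[0,1]$, for uniform points on $S^{d-1}$ for every $d\ge3$, and for every other tie-free object.

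**Table 1.** Bounds on $\beta_k$, rounded outward.

| $k$ | 1, 2 | 3 | 5 | 8 | 12 |
|---|---|---|---|---|---|
| Lower bound | 0 | 0.125 | 0.512 | 0.9118 | 0.9941 |
| Upper bound | 0 | 0.9683 | 0.9922 | 0.9991 | 0.99994 |

## 5. Conclusion

The Ball Correlation that a Banach space can guarantee is governed by its geometry. The VC dimension of its balls decides whether the guarantee is positive, its linear dimension decides whether the guarantee is perfect, and the smallest loss in dimension $k$ is of order $2^{-k}$. In particular, a Ball Correlation near one does not imply that the two variables have comparable dimensions.

Our summaries store information in very small differences between distances, so we do not propose them as a practical compression method. It would be useful to know the capacity when distances are observed with limited precision. We have also not determined the exact values of $\beta_k$ for $k\ge3$, the best constant in Theorem 2.2.1(a), or the effect of nonconstant weights.

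## Appendix: Technical Details

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. By *noise* we mean an independent random vector that is uniform on a small ball of a finite-dimensional subspace containing the points under discussion. Spheres are Lebesgue null, so adding noise makes a summary tie-free. Sufficiently small noise preserves any finite list of strict inequalities involving distances.

### A.1. A Uniform Covariance Inequality

**Lemma A.1.** Let $X$ be uniform on $S^{d-1}$, $d\ge3$, and let $Y$ be a summary. Let $\mathcal D$ be a class of Borel subsets of $\mathscr Y$ with VC dimension at most $V$, where $1\le V<\infty$. Then

$$Z=\sup_{D\in\mathcal D}\big|P_{12}(A\cap\{Y\in D\})-P_{12}(A)P(Y\in D)\big|$$

satisfies $EZ^2\le CV/d$.

*Proof.* Let $\sigma$ be the law of $X$ and fix $t\in(-1,1)$. Put
$$\phi_x=1\{\langle x,X\rangle\ge t\}-P(\langle x,X\rangle\ge t),$$
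and let $G_F(x)=E(\phi_xF)$ for a square-integrable random variable $F$.

*Step 1: the kernel.* The kernel $\mathcal K(x,x')=E(\phi_x\phi_{x'})$ is continuous, rotation invariant and positive definite. By Schoenberg (1942),
$$\mathcal K(x,x')=\sum_{j\ge0}c_jp_j(\langle x,x'\rangle),\qquad c_j\ge0,\quad\sum_jc_j=\mathcal K(x,x)\le1,$$
where $p_j$ are the Gegenbauer polynomials of $S^{d-1}$ normalized by $p_j(1)=1$. Here $p_1(s)=s$. Also $c_0=0$, because $\int\phi_x\,\sigma(dx)=0$.

Laplace's formula (Müller 1966) states that $p_j(s)=E(s+\mathrm i\sqrt{1-s^2}\,\xi)^j$, where $\xi$ is one coordinate of a uniform point on $S^{d-2}$. The number being raised to the power $j$ has modulus at most one. Hence
$$|p_j(s)|\le s^2+\frac1{d-1},\qquad j\ge2.\tag{2}$$

*Step 2: a tail bound.* Let $U,U'$ be independent and uniform on a subset of the sphere of measure $p>0$. For a unit vector $v$, the even moments of $\sqrt d\langle v,X\rangle$ are at most those of a standard normal variable. Thus $E\exp(d\langle v,X\rangle^2/4)\le\sqrt2$, and Jensen's inequality gives
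$$E\langle v,U\rangle^2\le\frac4d\log\frac{\sqrt2}p.$$
The right side therefore bounds both $E\langle U,U'\rangle=|EU|^2$ and $E\langle U,U'\rangle^2$. By (2),
$$E\mathcal K(U,U')\le\frac4d\log\frac{\sqrt2}p+\frac1{d-1}\le\frac4d\log\frac3p.$$

The Cauchy–Schwarz inequality gives $\{EG_F(U)\}^2\le\|F\|_2^2\,E\mathcal K(U,U')$. Apply this to the sets $\{G_F>\lambda\}$ and $\{G_F<-\lambda\}$, when they have positive measure. We obtain
$$\sigma\{|G_F|>\lambda\}\le6\exp\Big(-\frac{d\lambda^2}{4\|F\|_2^2}\Big),\qquad\lambda>0.\tag{3}$$

*Step 3: chaining.* Let $\mathcal F=\{1_D(Y):D\in\mathcal D\}\cup\{0\}$. Its $L^2$ covering numbers at radius $r\le1$ are at most $(2/r)^{CV}$ (van der Vaart and Wellner 1996, Theorem 2.6.4). The process $G_F$ on $(S^{d-1},\sigma)$ is linear and continuous in $F$, so its supremum can be taken over a countable dense subset of $\mathcal F$. By (3), its increments have sub-Gaussian norm at most $C\|F-F'\|_2/\sqrt d$. The entropy bound for such processes (ibid., Corollary 2.2.5) yields
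$$\Big(\int\sup_{F\in\mathcal F}G_F^2\,d\sigma\Big)^{1/2}\le\frac C{\sqrt d}\int_0^1\sqrt{V\log(2/r)}\,dr\le C\sqrt{\frac Vd}.$$
This bound is uniform in $t$. Since $\langle X_1,X_2\rangle$ is independent of $X_1$, we may set $x=X_1$ and $t=\langle X_1,X_2\rangle$ and integrate. ∎

### A.2. Proof of Theorem 3.1.1

The following lemma reduces lower bounds to the functional of Blum, Kiefer, and Rosenblatt (1961). Let $X$ and a summary $Y^*$ be tie-free, and let $W_1^*=(X_1,Y_1^*)$ be an independent copy. Given $W_1^*$, let $U_X$ and $U_Y$ be the probability integral transforms of $\rho(X_1,X)$ and $\|Y^*-Y_1^*\|$. Put
$$H(s,t)=P(U_X\le s,\ U_Y\le t\mid W_1^*)-st,\qquad(s,t)\in[0,1]^2.$$

**Lemma A.2.** Some summary $Y$ with the same law as $Y^*$ satisfies $\mathbf{BCov}^2(X,Y)\ge\frac1{16}E\iint H^2$.

*Proof.* Let $\theta^*$ be the law of $(X,Y^*)$, with marginals $\mu$ and $\nu$. Give $(X,Y)$ the law $\theta=(\theta^*+\mu\otimes\nu)/2$. Then $\theta-\mu\otimes\nu=(\theta^*-\mu\otimes\nu)/2$, which contributes a factor $1/4$ to $\Delta^2$. In $E\Delta^2$, bound the law of $W_1$ below by $\theta^*/2$ and that of $W_2$ by $(\mu\otimes\nu)/2$. Under $\mu\otimes\nu$, the two transformed radii are independent and uniform. ∎

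*Proof of Theorem 3.1.1.* Apply Lemma A.1 to the closed balls of $\mathscr Y$. Since $|\Delta|\le Z$, part (a) follows. So does the upper bound in (b), because $V=k+1$.

For the lower bound, let $\Pi$ be the projection onto the first $k$ coordinates and put $Y^*=\Pi X/|\Pi X|$. If $k=1$, add noise uniform on $(-1/4,1/4)$. Write
$$S=\langle X_1,X\rangle=\alpha T+Q,\qquad\alpha=|\Pi X_1||\Pi X|,\qquad T=\langle\Pi X_1,\Pi X\rangle/\alpha.$$
The variable $T$ is symmetric and independent of $(\alpha,Q)$.

Let $F_S$ be the distribution function of $S$. Then $U_X=1-F_S(S)$ and $E(U_Y\mid W_1^*,X)=1/2-h(T)$. Here $h+1/2$ is the distribution function of $T$ if $k\ge2$, and $h(t)=t/4$ if $k=1$. In both cases $h$ is odd and nondecreasing, and $P\{|h(T)|\ge1/4\}\ge1/2$. Since $\iint H$ is the conditional covariance of $U_X$ and $U_Y$,
$$E\iint H=E\{F_S(S)h(T)\}=\tfrac12E\big[\{F_S(Q+\alpha|T|)-F_S(Q-\alpha|T|)\}\,|h(T)|\big].\tag{4}$$
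The last integrand is nonnegative.

The variables $T^2$ and $|\Pi X|^2$ have means $1/k$ and $k/d$, and each has second moment at most three times its squared mean. By the Paley–Zygmund inequality, each is at least half its mean with probability at least $1/12$. The events $\{T^2\ge1/(2k)\}$ and $\{|h(T)|\ge1/4\}$ are nested. Also $EQ^2\le1/d$. Therefore, with probability at least $\frac1{12}\big(\frac1{144}-\frac1{289}\big)$,
$$|h(T)|\ge\frac14,\qquad\alpha|T|\ge\frac{\sqrt{k/8}}d,\qquad|Q|\le\frac{17}{\sqrt d}.$$

The density of $S$ is proportional to $(1-s^2)^{(d-3)/2}$. For $d\ge1000$ it is at least $c\sqrt d$ on $|s|\le18/\sqrt d$, so (4) is at least $c\sqrt{k/d}$. For the finitely many remaining pairs $(k,d)$, (4) is strictly positive, and the same bound holds with a smaller $c$. Now use Lemma A.2 and $E\iint H^2\ge(E\iint H)^2$. ∎

### A.3. Universal Norms

A *pattern* is a symmetric square matrix $R$ with nonnegative integer entries. For $m\ge2$, call $\mathscr Y$ *$m$-universal* if every $n\times n$ pattern admits points $y_{a,i}$, $a\le m$, $i\le n$, with the following properties. For all $i,j,l$ and all $b,b'\ne a$,

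$$\|y_{a,i}-y_{a,j}\|<\|y_{a,i}-y_{b',l}\|,\tag{5}$$

$$R_{ij}<R_{il}\ \Longrightarrow\ \|y_{a,i}-y_{b,j}\|<\|y_{a,i}-y_{b',l}\|.\tag{6}$$

**Lemma A.3.** If $\mathscr Y$ is $m$-universal, then $\mathbf{BCap}(\mathscr Y)\ge(1-1/m)^3$.

*Proof.* Let $X$ be tie-free and $\varepsilon>0$. By separability, $X$ can be approximated in probability by $x_J$, where $J\in\{1,\dots,n\}$ is a Borel function of $X$. Let $R_{ij}$ be the rank of $\rho(x_i,x_j)$ among the distinct values of these distances. Because $X$ is tie-free, the approximation can be chosen so that
$$\rho(X_1,X)-\rho(X_1,X_2)\quad\text{and}\quad R_{J_1J}-R_{J_1J_2}$$
have the same nonzero sign outside an event $\mathcal E$ of probability at most $\varepsilon$.

Take an independent uniform label $L\in\{1,\dots,m\}$, and let $Y$ be $y_{L,J}$ plus small noise. Include the labels $L_1,L_2$ in the conditioning, and suppose that $L_1\ne L_2$. By (5) and (6), the event $B$ agrees outside $\mathcal E$ with $\{L=L_1\}\cup A$. The indicator of this union has conditional covariance $(1-1/m)v_X$ with $1_A$. Hence
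$$|\Delta-(1-1/m)v_X|\le P_{12}(\mathcal E).$$
The event $L_1\ne L_2$ has probability $1-1/m$ and is independent of $v_X$. It follows that $E\Delta^2\ge(1-1/m)^3/30-\varepsilon$. Since $Y$ is tie-free and $\varepsilon$ is arbitrary, the lemma follows. ∎

A finite set is *acute* if any three of its points form an acute triangle. This includes sets of two points.

**Lemma A.4.** Let $k\ge3$ and write $\mathbb R^k=\mathbb R^{k-2}\oplus\mathbb R^2$ orthogonally. Let $\{p_1,\dots,p_m\}\subset\mathbb R^{k-2}$ be acute, with $m\ge2$, and put $u_{ab}=p_a-p_b$ for $a\ne b$. Let $K_0\subset\mathbb R^k$ be an origin-symmetric convex body such that $\langle u_{ab},z\rangle<|u_{ab}|^2$ for all $z\in K_0$ and $a\ne b$. For every $\varepsilon>0$, there is an $m$-universal norm whose unit ball $K$ satisfies
$$K_0\subset K\subset\operatorname{conv}\big(K_0\cup\{u_{ab}:a\ne b\}\big)+\varepsilon\mathbb B.$$

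*Proof.* Translate the set so that $\sum_ap_a=0$. By acuteness, $\langle u_{ab},\cdot\rangle$ has its unique maximum over the set at $p_a$ and its unique minimum at $p_b$. Consequently,
$$\lambda_{ab}:=\langle u_{ab},p_a\rangle>0,\qquad\langle u_{ab},u_{a'b'}\rangle<|u_{ab}|^2\quad\text{for }(a',b')\ne(a,b).\tag{7}$$

*Step 1: arcs whose differences are in strictly convex position.* Choose pairwise linearly independent vectors $w_1,\dots,w_m\in\mathbb R^2$, and put
$$\gamma_a(s)=(1-s^2)p_a+sw_a.$$
For $\omega=(a,b,s,t)$ with $a\ne b$, let $z_\omega=\gamma_a(s)-\gamma_b(t)$. Let $\ell_\omega$ be the linear functional that equals $\langle u_{ab},\cdot\rangle$ on $\mathbb R^{k-2}$ and satisfies $\ell_\omega(w_a)=2\lambda_{ab}s$ and $\ell_\omega(w_b)=-2\lambda_{ba}t$. Direct calculation gives
$$\ell_\omega(z_\omega)-\ell_\omega(z_{(a,b,s',t')})=\lambda_{ab}(s-s')^2+\lambda_{ba}(t-t')^2.\tag{8}$$

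By (7), the assumption on $K_0$ and continuity, there is $s_0>0$ such that the following hold when all parameters range over $[0,s_0]$:

(i) $\ell_\omega(z_\omega)$ exceeds the maximum of $\ell_\omega$ over $K_0$ and over all $z_{(a',b',s',t')}$ with $(a',b')\ne(a,b)$;

(ii) $|z_\omega-u_{ab}|\le\varepsilon$ and $\gamma_a(s)-\gamma_a(t)\in\frac12K_0$.

Now restrict the parameters to $\Sigma=\{s_0/j:j\ge1\}$. Let $M_\omega$ be the supremum of $\ell_\omega$ over $K_0$ and all $z_{\omega'}$ with $\omega'\ne\omega$. Each point of $\Sigma$ is isolated, so (8) and (i) give $M_\omega<\ell_\omega(z_\omega)$.

*Step 2: encoding the patterns.* There are countably many patterns. Assign to each $n\times n$ pattern $R$ distinct numbers $s_1^R,\dots,s_n^R\in\Sigma$, using disjoint sets for different patterns. For $\omega=(a,b,s_i^R,s_j^R)$, put
$$\tilde z_\omega=\frac{z_\omega}{1+\varepsilon_RR_{ij}}.$$
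Choose $\varepsilon_R>0$ so small that $\ell_\omega(\tilde z_\omega)>M_\omega$ for the finitely many $\omega$ belonging to $R$.

Let $K$ be the closed convex hull of $K_0$ and all the points $\tilde z_\omega$. It is origin-symmetric because each $R$ is symmetric, and it satisfies the stated inclusions by (ii). For $\omega'\ne\omega$, the point $\tilde z_{\omega'}$ lies on the segment from $0$ to $z_{\omega'}$, so $\ell_\omega(\tilde z_{\omega'})\le M_\omega$. Thus $\tilde z_\omega$ maximizes $\ell_\omega$ over $K$ and has norm one. With $y_{a,i}=\gamma_a(s_i^R)$, we obtain
$$\|y_{a,i}-y_{b,j}\|=1+\varepsilon_RR_{ij}\quad(a\ne b),\qquad\|y_{a,i}-y_{a,j}\|\le\tfrac12.$$
These relations imply (5) and (6). ∎

### A.4. Proof of Theorem 2.3.1

Gerencsér and Harangi (2019, Theorem 1) proved that $\mathbb R^n$ contains an acute set of $2^{n-1}+1$ points. Apply Lemma A.4 to such a set with $n=k-2$, taking a small Euclidean ball as $K_0$. Lemma A.3 then gives (b).

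For (a), write $e=e(\mathscr Y)$. By compactness, there is $\eta>0$ such that, among any $e+1$ distinct points, the ratio of the largest to the smallest distance exceeds $(1+\eta)^3$. Choose a polyhedral norm $N$ with
$$\|y\|\le N(y)\le(1+\eta)\|y\|.$$
Let $X$ be uniform on $S^{d-1}$ and let $Y$ be any summary. Let $Z$ be the variable of Lemma A.1 for the balls of $N$. Then $EZ\to0$ as $d\to\infty$, uniformly in $Y$. Define
$$q(y)=\sup_{s>0}P\{s<N(Y-y)\le(1+\eta)s\}.$$

*Step 1: $Eq(Y_1)\le1-1/(2e)$.* By right-continuity, the supremum may be taken over rational $s$. For $\varepsilon>0$, we can therefore choose a measurable $s(y)>0$ that attains it within $\varepsilon$. Join $y$ and $y'$ when
$$N(y-y')\in\big(s(y),(1+\eta)s(y)\big]\cap\big(s(y'),(1+\eta)s(y')\big].$$

In a clique, edges with a common vertex have $N$-lengths within a factor $1+\eta$. Any two edges then have $N$-lengths within a factor $(1+\eta)^2$, and $\|\cdot\|$-lengths within a factor $(1+\eta)^3$. Hence there is no clique of size $e+1$.

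By Turán's theorem, the graph on $Y_1,\dots,Y_n$ has at most $(1-1/e)n^2/2$ edges. Taking expectations and letting $n\to\infty$ shows that $Y_1$ and $Y_2$ are joined with probability at most $1-1/e$. By the union bound, that probability is at least $2\{Eq(Y_1)-\varepsilon\}-1$. Let $\varepsilon\to0$.

*Step 2: $\Delta^2\le v_Xv_Yq(Y_1)+Z$.* Put $s=\|Y_2-Y_1\|$ and
$$B_-=\{N(Y-Y_1)\le s\},\qquad B_+=\{N(Y-Y_1)\le(1+\eta)s\},\qquad M=B_+\setminus B_-.$$
Then $B_-\subset B\subset B_+$ and $P_{12}(M)\le q(Y_1)$.

Let $f=1_A-P_{12}(A)$. Let $g$ be the conditional expectation of $1_B$, under $P_{12}$, given the indicators of $B_-$ and $B_+$. It is a convex combination of these two indicators, so $\Delta_0=E_{12}(fg)$ satisfies $|\Delta_0|\le Z$. The residual $1_B-g$ vanishes outside $M$ and has second moment at most $v_Y$.

The identity $f^2=v_X+\{1-2P_{12}(A)\}f$ gives $E_{12}(f^21_M)\le v_Xq(Y_1)+2Z$. By the Cauchy–Schwarz inequality,
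$$(\Delta-\Delta_0)^2\le v_Y\{v_Xq(Y_1)+2Z\}\le v_Xv_Yq(Y_1)+Z/2.$$
The claim follows because $\Delta^2\le(\Delta-\Delta_0)^2+2\Delta\Delta_0$ and $|\Delta|\le1/4$.

*Step 3: normalization.* Put $\tau=(Ev_Y^2)^{1/2}$, which we may assume is positive. Since $E(v_X^2\mid W_1)=1/30$ and $q^2\le q$, Step 2 gives
$$E\Delta^2\le\tau\{Eq(Y_1)/30\}^{1/2}+EZ.$$
By Step 1, $\mathbf{BCor}^2(X,Y)\le\{1-1/(2e)\}^{1/2}+\sqrt{30}\,EZ/\tau$. Use this bound if $\tau\ge\sqrt{EZ}$, and use (1) otherwise. In both cases,
$$\mathbf{BCor}^2(X,Y)\le\Big(1-\frac1{2e}\Big)^{1/2}+\sqrt{30\,EZ}.$$
Letting $d\to\infty$ proves (a).

Finally, (a) gives $1-\mathbf{BCap}(\mathscr Y)\ge1/(4e)\ge2^{-k}/4$. For $k\ge3$, (b) gives $1-\beta_k\le3/m\le24\cdot2^{-k}$. For $k\le2$, the bound $1-\beta_k\le24\cdot2^{-k}$ is trivial. ∎

### A.5. Proof of Theorem 2.2.1

*Part (b).* Finite-dimensional spaces have capacity below one by Theorem 2.3.1(a).

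For the converse, fix $m$ and a pattern $R$. For small $\kappa>0$, there are Euclidean unit vectors $g_{a,i}$ such that
$$\langle g_{a,i},g_{b,j}\rangle=-\kappa R_{ij}\quad(a\ne b),\qquad\langle g_{a,i},g_{a,j}\rangle=0\quad(i\ne j),$$
because this Gram matrix is close to the identity. Take orthonormal vectors $f_1,\dots,f_m$ orthogonal to all of them, and put $y_{a,i}=f_a+g_{a,i}$. Squared distances are at most $2$ within a cluster and equal $4+2\kappa R_{ij}$ between clusters. Thus (5) and (6) hold.

By Dvoretzky (1961), every infinite-dimensional Banach space contains linear copies of each finite-dimensional Euclidean space with distortion arbitrarily close to one. The finitely many strict inequalities survive a sufficiently small distortion. Such a space is therefore $m$-universal for every $m$, and Lemma A.3 shows that its capacity is one.

*Part (a).* If $V(\mathscr Y)<\infty$, combine Theorem 3.1.1(a) with (1) and let $d\to\infty$.

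Now suppose that $V(\mathscr Y)=\infty$. By part (b), we may assume that $\mathscr Y$ is finite-dimensional. Let $X$ be tie-free with law $\mu$, and put
$$\Gamma=\big\{(x,x'):P\{\rho(x,X)\le\rho(x,x')\}\le\tfrac12\big\}.$$
Almost every section $\Gamma_x$ has measure $1/2$.

Fix $0<\varepsilon<1/5$. Approximation by finite unions of rectangles gives a Borel map $J:\mathscr X\to\{1,\dots,n\}$ and a set $\Lambda\subset\{1,\dots,n\}^2$ such that
$$\Gamma'=\{(x,x'):(J(x),J(x'))\in\Lambda\}$$
differs from $\Gamma$ on a set of $\mu\otimes\mu$-measure at most $\varepsilon$. Write $\delta(x)=\mu(\Gamma_x\triangle\Gamma'_x)$, so that $E\delta(X)\le\varepsilon$.

Choose a shattered set $\{y_1,\dots,y_n\}$. For each $i$, choose a ball with center $z_i$ and radius $r_i$ that contains $y_j$ exactly when $(i,j)\in\Lambda$. Enlarge the radii slightly so that no $y_j$ lies on a boundary. Let $I$ be an independent Bernoulli variable with mean $1/10$. Define $Y^*$ to be $z_{J(X)}$ if $I=1$ and $y_{J(X)}$ if $I=0$, plus small noise.

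Condition on $W_1^*$ and on its Bernoulli variable $I_1$, and suppose that $I_1=1$. Put
$$A'=\{X\in\Gamma_{X_1}\},\qquad B'=\{\|Y^*-Y_1^*\|\le r_{J(X_1)}\}.$$
On $\{I=0\}$, the event $B'$ equals $\{X\in\Gamma'_{X_1}\}$. Since $A'$ is independent of $I$, the conditional covariance of the two indicators is
$$E\big\{(1_{A'}-\tfrac12)1_{B'}\mid W_1^*,I_1\big\}\ge\frac9{10}\Big\{\frac14-\frac{\delta(X_1)}2\Big\}-\frac1{10}\cdot\frac14\ge\frac15-\delta(X_1).$$

This covariance is a value of the function $H$ in Lemma A.2. That function is 1-Lipschitz in each variable and vanishes on the boundary of the unit square. If it is at least $u>0$ at some point, the $\ell^1$ ball of radius $u$ about that point lies in the square, and
$$\iint H^2\ge\int_0^u(u-r)^2\,4r\,dr=\frac{u^4}3.$$
Lemma A.2 and Jensen's inequality now give a tie-free summary with
$$\mathbf{BCor}^2(X,Y)\ge30\cdot\frac1{16}\cdot\frac1{10}\cdot\frac13\Big(\frac15-\varepsilon\Big)^4.$$
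The right side tends to $10^{-4}$ as $\varepsilon\to0$. ∎

### A.6. Proof of Theorem 2.3.2

*Part (a).* For a fixed pattern and $m=2$, the norms admitting points that satisfy (5) and (6) form an open set. Hence the 2-universal norms form a $G_\delta$ set.

To prove density, let $K'$ be any unit ball and let $u\in K'$ maximize $|u|$. Choose the orthogonal decomposition so that $u\in\mathbb R^{k-2}$. Apply Lemma A.4 with $p_1=-p_2=u/2$ and $K_0=(1-\varepsilon)K'$. The resulting norm is 2-universal, and its unit ball lies between $(1-\varepsilon)K'$ and $K'+\varepsilon\mathbb B$. Lemma A.3 gives the bound $1/8$.

*Part (b).* Apply Lemma A.4 to the $k-1$ vertices of a regular simplex with unit edges, taking $K_0=(1-\varepsilon)\mathbb B$. The resulting unit ball lies between $(1-\varepsilon)\mathbb B$ and $(1+\varepsilon)\mathbb B$. Lemma A.3 gives $1-\mathbf{BCap}(\mathscr Y)\le3/(k-1)$.

Euclidean $\mathbb R^k$ has no equilateral set of size $k+2$. By compactness, the same holds for all sufficiently close norms. Theorem 2.3.1(a) then gives the other inequality. ∎

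### A.7. Proof of Theorem 3.2.1

We first show that an $m$-universal space is $(1/m)$-accurate. Given a finite metric space, let $R_{ij}$ be the rank of $\rho(x_i,x_j)$ among the distinct distance values. Choose independent uniform labels $L_i\in\{1,\dots,m\}$, and put $y_i=y_{L_i,i}$. By (5) and (6), a comparison $(i,j,l)$ is preserved whenever $L_l\ne L_i$. Some labeling therefore loses at most a fraction $1/m$ of the comparisons. The norm constructed in Section A.4 with $k=\lceil\log_2(1/\varepsilon)\rceil+3$ has $m\ge1/\varepsilon$. This proves the upper bound on $k(\varepsilon)$.

Conversely, let $\mathscr Y$ be $\varepsilon$-accurate and let $X$ be tie-free. The law of $X$ has no atoms, and empirical measures converge weakly to it. Hence there are distinct points $x_1,\dots,x_n$ and a uniform index $J$, coupled with $X$, such that $\rho(X,x_J)\to0$ in probability as $n\to\infty$. Choose $y_1,\dots,y_n$ preserving at least a fraction $1-\varepsilon$ of the comparisons, and put $Y=y_J$.

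Outside an event of probability $o(1)$, the event $A\triangle B$ implies that $(J_1,J,J_2)$ or $(J_1,J_2,J)$ is a lost comparison. There are at most $\varepsilon n^3/2$ lost comparisons, so $P(A\triangle B)\le\varepsilon+o(1)$.

Both $|\Delta-v_X|$ and $|v_Y-v_X|$ are at most $P_{12}(A\triangle B)$. Since $|\Delta|$, $v_X$ and $v_Y$ are at most $1/4$,
$$E\Delta^2\ge\frac1{30}-\frac\varepsilon2-o(1),\qquad Ev_Y^2\le\frac1{30}+\frac\varepsilon2+o(1).$$
For $\varepsilon<1/23$, it follows that
$$\mathbf{BCap}(\mathscr Y)\ge\frac{1-15\varepsilon}{\sqrt{1+15\varepsilon}}\ge1-23\varepsilon.$$
For larger $\varepsilon$, the bound $\mathbf{BCap}(\mathscr Y)\ge1-23\varepsilon$ is trivial. If $\dim\mathscr Y=k$, Theorem 2.3.1 now gives $2^{-k}\le92\varepsilon$, and therefore $k\ge\log_2(1/\varepsilon)-7$. ∎
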